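# Worst-case Hellinger contraction rates for the spike and slab Bayesian group lasso in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logistic regression with $G$ groups of covariates, a spike and slab group lasso prior, a Beta$(a,b)$ prior on the weight of the spike, and an optional cap $K$ on the number of selected groups. We assume bounded covariates, bounded group sizes and summable true coefficients. The covariate distribution is otherwise arbitrary. If $G$ is polynomial in $n$ and at most $s\le K$ groups are nonzero, then for a wide range of hyperparameters the squared Hellinger contraction rate is at most $n^{o(1)}\{s+\min(K,\,sG/a,\,\sqrt{Gs})\}/n$. The upper bound extends to non-sparse coefficients and to a penalty estimated within a specified range. For a fixed penalty and $1\ll s\ll\sqrt{n/\log n}$, we construct designs that attain the second term up to $n^{o(1)}$ whenever it dominates and the bound is nontrivial. With no cap, fixed hyperparameters and $G=n^\gamma$, the posterior is uniformly consistent over designs and summable coefficients if $\gamma<3/2$, and is not if $\gamma>3/2$.

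**Keywords**

Bayesian group lasso, beta-binomial prior, Hellinger distance, logistic regression, posterior contraction, spike and slab

## 1 Introduction

Structural MRI describes each brain region by a few related measurements, such as volume, surface area and thickness. When these data are used to diagnose Alzheimer's disease, it is natural to keep or discard a region as a whole. Majumder et al. [1] do this with logistic regression and the prior of Xu and Ghosh [2]. Their main theorem, modelled on Jiang [3], states that the fitted density approaches the true one in Hellinger distance. It places no condition on the dependence between covariates, which suits strongly correlated imaging data.

That theorem relies on a cap $K$ on the model size, and its squared rate is never better than $K\log G/n$. The hierarchical model fitted in [1] has no cap, and its Beta prior gives constant probability to models containing half of the groups. For this prior the theorem says nothing unless $G\log G=o(n)$. The later contraction rates known to us also cap the model size or make large models exponentially unlikely a priori.

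In this article we determine the worst-case behaviour of this posterior when the group sizes are bounded. Theorem 1 replaces $K$, up to a factor $n^{o(1)}$ when $G$ is polynomial in $n$, by
$$t+\min\{K,\ tG/a,\ \sqrt{Gt}\},$$
where $t$ measures how hard the true coefficients are to approximate by a sparse vector. The term $\sqrt{Gt}$ is the main contribution. It gives consistency for every bounded design even when almost all prior mass lies on models with far more than $n$ parameters. Theorem 2 shows that each of the three terms in the minimum is attained by this same prior. Theorem 3 shows that the bound is false for general priors, even for one with mass $1/2$ at the truth, so the proof has to use the structure of the spike and slab prior.

Section 2 reviews earlier work and Section 3 specifies the model. Section 4 states the theorems, Section 5 works out examples and Section 6 concludes. All proofs are in the supplemental material that follows.

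## 2 Group lasso

Let $\beta=(\beta_1,\dots,\beta_G)$ with $\beta_g\in\mathbb R^{m_g}$, and write $|\cdot|$ for the Euclidean norm. The group lasso of Yuan and Lin [4] uses the penalty $\lambda\sum_g|\beta_g|$ to set whole groups to zero. Meier et al. [5] developed its logistic version.

### 2.1 Bayesian group lasso

The penalty corresponds to a multivariate Laplace prior on each group. Xu and Ghosh [2] mixed this prior with a point mass at zero and gave the mixing weight a Beta prior. Such priors are widely used because they adjust for multiplicity (Scott and Berger [6]).

Contraction theory has mostly treated stronger penalties on model size. Jiang [3] assumes that the prior essentially lives on models of dimension $o(n)$. Castillo et al. [7] let the prior on the model size decay by a power of the dimension at each step. Under priors of this kind, Atchadé [8] and Jeong and Ghosal [9] obtained near-minimax rates for logistic and generalized linear models, and Jeong [10] treated group sparsity. The recent selection and Bernstein–von Mises theorems of Lee et al. [11] and Li and Lu [12] assume the same decay, together with eigenvalue conditions. The beta-binomial prior with fixed $a$ and $b$ lacks this decay. Theorem 2 shows that it also fails to attain their rates on some designs.

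## 3 Bayesian group lasso with logistic regression

The data $D^n=(x_i,y_i)_{i\le n}$ are independent copies of $(x,y)$. Here $x\sim Q$ and $y\mid x\sim\text{Bernoulli}(p_{\beta^*}(x))$, with $p_\beta(x)=e^{x^T\beta}/(1+e^{x^T\beta})$. After the latent variances are integrated out, the prior in Section 3 of [1] is
$$\beta_g\mid\theta\ \overset{ind}{\sim}\ (1-\theta)\delta_0+\theta\,c_{m_g}\lambda^{m_g}e^{-\lambda|\beta_g|}d\beta_g,\qquad \pi_0=1-\theta\sim\text{Beta}(a,b).$$
Write $\Pi_{\theta,\lambda}$ for the law of $\beta$ given $\theta$, and $\Pi_\lambda$ for its marginal law. Let $S_\beta$ be the set of nonzero (active) groups, and let $\mathcal R(\beta)$ be the likelihood ratio of $\beta$ to $\beta^*$. The posterior with cap $K$ is
$$\Pi_\lambda(\mathcal B\mid D^n)=\frac{\int_{\mathcal B\cap\{|S_\beta|\le K\}}\mathcal R\,d\Pi_\lambda}{\int_{\{|S_\beta|\le K\}}\mathcal R\,d\Pi_\lambda}.\tag{1}$$
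The choice $K=G$ means no cap. The Hellinger distance $d=d(\beta,\beta^*)$ is given by
$$d^2=\int\Big\{\big(\sqrt{p_\beta}-\sqrt{p_{\beta^*}}\big)^2+\big(\sqrt{1-p_\beta}-\sqrt{1-p_{\beta^*}}\big)^2\Big\}dQ .$$

## 4 Posterior consistency

Fix $m$, $R$ and $b\ge1$. All other quantities may vary with $n$. We use the following conditions.

1. Every covariate lies in $[-1,1]$, and $m_g\le m$ for all $g$.
2. $\sum_g|\beta_g^*|\le R$.
3. $1\le a\le(nG)^2$ and $1\le K\le G$.

Put $L=\log(nG)$ and $\omega=\exp\sqrt{\log n\log\log n}=n^{o(1)}$. With $\Delta(s)=\min_{|S|=s}\sum_{g\notin S}|\beta^*_g|$, define
$$t_n=\min_{s\ge1,\ k\ge0,\ s+k\le K}\Big\{(s+k)L+\frac{n\Delta(s)^2}{k+1}\Big\},$$
$$\rho_n(t)=t+\min\Big\{KL,\ \ \frac{tL}{\log(1+a/G)},\ \ \omega^{m+130}\sqrt{Gt}\Big\}.$$

**Theorem 1.** *Assume Conditions 1–3. There are $C$ and $n_0$, depending only on $(m,R,b)$, such that for all $n\ge n_0$ and $t\ge t_n$,*
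$$\mathbb P\Big\{\sup_{1/n\le\lambda\le t}\Pi_\lambda\big(nd^2>C\rho_n(t)\mid D^n\big)>e^{-t}\Big\}\le e^{-t}.$$

The supremum covers any estimate of $\lambda$ restricted to $[1/n,t]$.

For bounded group sizes, the first term of the minimum already gives the theorem of [1]. Its first two conditions imply $KL=o(n\epsilon_n^2)$. We read its approximation condition in Jiang's form, $\Delta(r_n)=o(\epsilon_n^2)$ for some $r_n\le K$, which gives $t_n=o(n\epsilon_n^2)$. Taking $t=cn\epsilon_n^2$ then yields both of its conclusions for $1\le\lambda=o(n\epsilon_n^2)$.

If $\beta^*$ has at most $s\le K$ nonzero groups, we may take $t=sL$. For $G$ polynomial in $n$, the squared rate is then at most
$$n^{o(1)}\,\frac{s+\min\{K,\ sG/a,\ \sqrt{Gs}\}}{n}.\tag{2}$$
The term $s/n$ is the parametric cost of estimating $s$ coefficients. The other term is also unavoidable for this prior.

**Theorem 2.** *Assume Condition 3 and $m_g\le m$, and fix $\lambda>0$ and $R>0$. Put $k_n=\min\{n,K,sG/a,\sqrt{Gs}\}$. Suppose that $s\to\infty$, $s^2L=o(n)$ and $sL=o(k_n)$. Then there are $c>0$, designs $Q$, and vectors $\beta^*$ with $s$ nonzero groups, satisfying Conditions 1 and 2, such that*
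$$\Pi_\lambda(nd^2\ge ck_n\mid D^n)\to1\quad\text{in probability.}$$

The last result shows that prior mass near the truth cannot by itself yield the term $\sqrt{Gt}$.

**Theorem 3.** *For large $n$ there are $G\le n^{1.64}$, a design on $[-1,1]^G$ and a prior $\Pi$ on $\mathbb R^G$ with $\Pi\{0\}=1/2$ such that, when $\beta^*=0$, we have $\Pi(d^2\ge1/2\mid D^n)\to1/2$ in probability.*

## 5 Examples

Let $G=\lfloor n^\gamma\rfloor$ with $\gamma>1/2$. Impose no cap, fix $\lambda$, and assume Conditions 1–3.

**(S1) Summable coefficients, fixed $a$.** Taking $s=1$ and $k=\lfloor\sqrt{n/L}\rfloor$ gives $t_n\le C\sqrt{nL}$. Theorem 2 applies with $s=\lfloor\sqrt n/L\rfloor$. The worst-case squared rate is therefore $\min\{1,n^{\gamma/2-3/4+o(1)}\}$. Uniform consistency holds for $\gamma<3/2$ and fails for $\gamma>3/2$. The theorem of [1] needs $\gamma<1$, and in that range it gives the slower rate $n^{\gamma-1+o(1)}$.

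**(S2) Sparse coefficients, fixed $a$.** Suppose that at most $s=n^{\sigma+o(1)}\to\infty$ groups are nonzero, with $0\le\sigma<1/2$. The worst-case squared rate is $\min\{1,n^{(\gamma+\sigma)/2-1+o(1)}\}$, so the threshold is $\gamma=2-\sigma$.

**(S3) Sparse coefficients, growing $a$.** In (S2) take $a=G^u$ with $0\le u\le2$. The rate $n^{o(1)}s/n$ holds uniformly over designs if and only if $u\ge1$.

## 6 Discussion

Under a fixed Beta prior, the relevant groups raise the posterior inclusion probability of all other groups. Irrelevant groups can then enter until their joint effect becomes detectable. The worst-case error is thus set by a detection boundary, of order $\sqrt{Gs}/n$, rather than by the dimension of the models that the prior supports.

The results have three limitations. The constants depend on the largest group size. The upper and lower bounds differ by a factor $n^{o(1)}$, which we have not optimized. Finally, the results concern the fitted density and make no claim about recovery of the true groups.

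## Supplemental material

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, $\|\cdot\|_1$ for the $L^1(Q)$ norm, and $P_V$ for orthogonal projection onto $V$. Constants $c,C$ depend only on $(m,R,b)$, and in Part E also on $\lambda$. Throughout, $n$ is large.

Put $f_\beta=p_\beta-p_{\beta^*}$, $u_\beta=x^T(\beta-\beta^*)$ and $\psi(u)=\max\{-1,\min(u,1)\}$. Since $|x^T\beta^*|\le\sqrt mR$,
$$f_\beta u_\beta\ge0,\qquad c|\psi(u_\beta)|\le|f_\beta|\le|\psi(u_\beta)|,\qquad c\|f_\beta\|^2\le d^2\le C\|f_\beta\|^2.\tag{3}$$

### A. Testing a projection

The separation rate below is familiar from Gaussian signal detection [13]. The use of blocks is borrowed from median-of-means methods [14].

**Lemma 1.** *Let $V\subset L^2(Q)$ have dimension $N$ and let $\tau\ge1$. There is a test of $\beta^*$ whose level is at most $e^{-\tau}$ and whose type II error is at most $e^{-\tau}$ at every $\beta$ with $n\|P_Vf_\beta\|^2\ge C_0(\sqrt{N\tau}+\tau)$. Here $C_0$ is universal.*

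*Proof.* We may assume $C_0\tau\le n$, since otherwise there is no such $\beta$. Identify $V$ with $\mathbb R^N$ through an orthonormal basis $e=(e_1,\dots,e_N)$. Put $\xi_i=y_i-p_{\beta^*}(x_i)$ and $\mu=P_Vf_\beta$.

Split the first half of the sample into $J=\lceil16\tau\rceil$ blocks of length $n_1\ge n/(4J)$, and average $\xi_ie(x_i)$ within each block. For each nonempty set of blocks, take the mean of these averages and, if it is nonzero, rescale it to norm $\eta=\sqrt{40\tau/n}$. This gives a list of at most $2^J$ functions $h\in V$.

Under $\beta$, the block averages are $\mu+\zeta_j$, where the $\zeta_j$ are independent and centred with covariance at most $I/n_1$. Go through the blocks in order, and let $\bar\zeta$ be the sum of the $\zeta_j$ accepted so far. Accept block $j$ if
$$\|\zeta_j\|^2\le12N/n_1,\qquad\langle\zeta_j,\mu\rangle^2\le12\|\mu\|^2/n_1,\qquad\langle\zeta_j,\bar\zeta\rangle^2\le12\|\bar\zeta\|^2/n_1 .$$
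Each block is accepted with conditional probability at least $3/4$. By Hoeffding's inequality, at least $J/2$ blocks are accepted, except with probability $e^{-2\tau}$.

The largest value $M$ of $\|\bar\zeta\|$ satisfies $M^2\le J(12N/n_1+2M\sqrt{12/n_1})$. Hence $M^2\le(24JN+48J^2)/n_1$. The mean $\hat\mu$ of the accepted block averages therefore satisfies
$$\|\hat\mu\|^2\le2\|\mu\|^2+C(N+\tau)/n,\qquad\langle\hat\mu,\mu\rangle\ge\|\mu\|^2-\|\mu\|\sqrt{12/n_1}\ge\|\mu\|^2/2 .$$
For large $C_0$ this gives $\langle\hat\mu,\mu\rangle\ge4\eta\|\hat\mu\|$. So the list contains an $h$ with $\langle f_\beta,h\rangle\ge4\eta^2$.

Let $\tilde h$ be $h$ clipped to $[-1/2,1/2]$, so that $|h-\tilde h|\le h^2$. Put $Z_h=\prod_{i>n/2}\{1+\xi_i\tilde h(x_i)\}$, and reject if $Z_h\ge2^Je^\tau$ for some $h$ in the list. Condition on the first half of the sample. Under $\beta^*$ each $Z_h$ has mean one, so the level is at most $e^{-\tau}$. Under $\beta$, use $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, and $|f_\beta|\le1$. For the $h$ found above,
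$$\mathbb E_\beta Z_h^{-1}\le\exp\{-\tfrac n2(\langle f_\beta,h\rangle-3\|h\|^2)\}\le e^{-20\tau}.$$
The type II error is at most $e^{-2\tau}+2^Je^{-19\tau}\le e^{-\tau}$. ∎

### B. Sums of independent symmetric variables

**Lemma 2.** *Let $X_g$ be finitely many independent symmetric real random variables with $\sum_g\mathbb E\psi(X_g)^2\le q$. Then, for $p=1,2$,*
$$\mathbb E\Big|\psi\Big(\sum_gX_g\Big)-\sum_g\psi(X_g)\Big|^p\le Cq^{1+p/2}.$$

*Proof.* Condition on the $|X_g|$, so that only independent signs remain. Let $g_*$ index a largest $|X_g|$. Put
$$\Sigma=\sum_g\psi(X_g)^2,\qquad S=\sum_{g\ne g_*}\psi(X_g),\qquad v=\Sigma-\psi(X_{g_*})^2.$$
The conditional moments satisfy $\mathbb E|S|^j\le3v^{j/2}$ for $j\le4$.

Suppose first that $|X_g|\le1$ for all $g\ne g_*$. The error is $|\psi(X_{g_*}+S)-\psi(X_{g_*})-S|$. It is at most $|S|$, and it vanishes unless $|\psi(X_{g_*})|+|S|\ge1$. Its $p$th power is therefore at most $2|S|^p\{\psi(X_{g_*})^2+S^2\}$. In the other case $\Sigma\ge v\ge1$, and the error is at most $2+|S|$.

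In both cases the conditional $p$th moment of the error is at most
$$C\Sigma v^{p/2}\le C\sum_g\psi(X_g)^2\{\Sigma-\psi(X_g)^2\}^{p/2}.$$
Take expectations, using independence and Jensen's inequality. ∎

The next proof uses a small ball inequality of Latała et al., in the form given in [15, Corollary 2.4]. If $M$ is a matrix and $\epsilon$ is a vector of independent random signs, then for every vector $y$,
$$\mathbb P\{|M\epsilon-y|<\tfrac12\|M\|_{HS}\}\le2\exp(-c\|M\|_{HS}^2/\|M\|_{op}^2).\tag{4}$$

**Lemma 3.** *Let $Y_g$ be finitely many independent, symmetric, bounded random elements of a separable Hilbert space, with $\sum_g\mathbb E\|Y_g\|^2\le2^N\eta^2$ for an integer $N\ge1$. Suppose that, with probability at least $1/2$, $\sum_gY_g$ is within distance $\eta$ of a fixed set of at most $e^r$ points, where $r\ge1$. Then there are symmetric sets $E_g$ and a subspace $U$ such that*
$$\sum_g\mathbb P(Y_g\in E_g)\le CNr,\qquad\dim U\le CNr,\qquad\sum_g\mathbb E\big[\|P_{U^\perp}Y_g\|^2;\,Y_g\notin E_g\big]\le C\eta^2 .$$

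*Proof.* Let $r'$ be a large constant multiple of $r$. Start with $E_g=\emptyset$ and $U=\{0\}$. At any time write $Z_g=P_{U^\perp}Y_g\,1\{Y_g\notin E_g\}$ and $\Gamma=\sum_gZ_g\otimes Z_g$.

A round starts from the current value $\Sigma=\mathbb E\operatorname{tr}\Gamma$ and has two steps.

- Add to $E_g$ the values for which $\|Z_g\|^2>\Sigma/r'$. By Markov's inequality, this adds total probability at most $r'$.
- Add to $U$ the eigenvectors of the updated $\mathbb E\Gamma$ whose eigenvalues exceed $\Sigma/r'$. There are at most $r'$ of them.

Afterwards $\|Z_g\|^2\le\Sigma/r'$ and $\|\mathbb E\Gamma\|_{op}\le\Sigma/r'$. If $N$ successive rounds each halve $\mathbb E\operatorname{tr}\Gamma$, we are done. Otherwise stop after the first round that leaves $\mathbb E\operatorname{tr}\Gamma>\Sigma/2$. It remains to show that $\Sigma\le32\eta^2$.

By independence, $\operatorname{Var}(\operatorname{tr}\Gamma)\le\Sigma^2/r'$ and
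$$\mathbb E\operatorname{tr}(\Gamma^2)\le\operatorname{tr}\{(\mathbb E\Gamma)^2\}+\sum_g\mathbb E\|Z_g\|^4\le2\Sigma^2/r'.$$
With probability at least $0.8$, therefore, $\operatorname{tr}\Gamma\ge\Sigma/4$ and $\operatorname{tr}(\Gamma^2)\le20\Sigma^2/r'$. On this event, the eigenvalues of $\Gamma$ in $(0,160\Sigma/r']$ sum to at least $\Sigma/8$.

By symmetry, $\sum_gY_g$ has the law of $\sum_g\epsilon_gY_g$ with independent signs $\epsilon_g$. Condition on all the $Y_g$, and on the signs of those with $Y_g\in E_g$. Project onto the eigenvectors just described, which lie in $U^\perp$, and apply (4) to each point of the fixed set. The probability that the sum is at distance less than $\sqrt{\Sigma/32}$ from that set is at most $0.2+2e^{r-cr'}<1/2$. Hence $\Sigma\le32\eta^2$. ∎

### C. Detecting the alternatives drawn from the prior

For an arbitrary design, $f_\beta$ can be large and yet almost orthogonal to every linear function of $x$. The following proposition supplies other test directions. It uses the blowing-up idea of Ahlswede et al. [16]. It is also motivated by the fact that threshold functions of independent signs have substantial Fourier weight in degree at most one [17].

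**Proposition 1.** *Assume Conditions 1 and 2. Let $G\le n^2$, $1\le\tau\le n$, $0<\theta\le1$, $\lambda\ge1/n$ and $\delta\ge n^{-1/2}$. There are a subspace $V$ and a finite set $\mathcal F$ in $L^2(Q)$ with*
$$\dim V\le\omega^mG,\qquad\log|\mathcal F|\le\omega^{125}\sqrt{G\tau},\tag{5}$$
*such that the set of $\beta$ satisfying*
$$\|f_\beta\|>\omega^2\delta,\qquad\|P_Vf_\beta\|\le\delta,\qquad|\langle f_\beta,\varphi\rangle|\le\delta\|\varphi\|\ \text{ for all }\varphi\in\mathcal F\tag{6}$$
*has $\Pi_{\theta,\lambda}$-probability at most $e^{-\tau}$.*

*Proof.* Suppose, to the contrary, that (6) has probability above $e^{-\tau}$ for every pair satisfying (5). In particular $\delta<1$. Put
$$\kappa=1/\omega,\qquad T=\delta^2/\kappa,\qquad\ell=\log^2n,\qquad\varepsilon=\ell^2\sqrt\kappa,\qquad h=100\sqrt{G\tau}.$$
We will split the linear predictor into a part of low entropy and a remainder of scale $\Lambda$. We then reduce $\Lambda$ repeatedly until we reach a contradiction.

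**Step 1: passing to a typical point.** Write $w=\lambda\beta$, and let $\nu$ be the law of $w$ when each slab is conditioned on $|w_g|\le\ell$. This conditioning changes the law by at most $CGe^{-\ell/2}=o(1)$ in total variation.

Fix a pair satisfying (5). The set (6), intersected with $\{\max_g|w_g|\le n^2\}$, contains a compact set of prior probability at least $e^{-2\tau}$. Let $\mathsf D$ be the least number of groups of $w$ that must be changed to reach this compact set. Changing one group changes $\mathsf D$ by at most one. The bounded differences inequality [18] gives $\mathbb P(\mathsf D=0)\le\exp\{-2(\mathbb E\mathsf D)^2/G\}$ under the prior, so $\mathbb E\mathsf D\le\sqrt{G\tau}$. Markov's inequality now yields:

> (∗) With $\nu$-probability at least $0.98$, there is a $w'$ that differs from $w$ in at most $h$ groups, has $\max_g|w_g'|\le n^2$, and is such that $\beta'=w'/\lambda$ satisfies (6).

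For the rest of this proof, $\mathbb P$ and $\mathbb E$ refer to $w\sim\nu$.

Under the truncated slab, every one-dimensional projection has density and second moment at most $C$. Hence, for every $z\in\mathbb R^{m_g}$ and every set $E$ with $\mathbb P(w_g\in E)\le\theta/2$,
$$c\,\theta\min(1,|z|^2)\le\mathbb E[\psi(z^Tw_g)^2;\,w_g\notin E]\le\mathbb E\psi(z^Tw_g)^2\le C\theta\min(1,|z|^2).\tag{7}$$

**Step 2: the induction.** A *state* consists of:

- numbers $\Lambda\ge1$ and $r\ge h$, and a set $A$ of covariate values;
- a set $H$ of groups with $\theta|H|\le r$;
- a subspace $W$ of functions vanishing off $A$, with $\dim W\le r$;
- for $g\notin H$, functions $z_g(x)\in\mathbb R^{m_g}$ such that each coordinate of $1_Ax_g/\lambda-z_g$ lies in $W$.

We require that $q=\theta\sum_{g\notin H}\min(1,|z_g|^2/\Lambda^2)$ satisfy
$$q\le\kappa,\qquad\int q\,dQ\le T.\tag{8}$$

*Claim.* Consider a state with $r\le\omega^{124}\sqrt{G\tau}$ and $\max_g\|z_g\|\le n^2$.

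(a) If $\Lambda=1$, then $Q(A^c)\ge\omega^4\delta^2/2$.

(b) There is a state with $\Lambda'=\max(1,\kappa^{1/10}\Lambda)$, $r'=r\log^3n$, $\|z_g'\|\le2\|z_g\|$, $A'\subset A$ and $Q(A\setminus A')\le\omega^2\delta^2$.

The claim gives the contradiction as follows. Start with $A$ the whole space, $H=\emptyset$, $W=\{0\}$, $z_g=x_g/\lambda$, $\Lambda=n^4$ and $r=h$. Then $q\le mn^{-4}$, so (8) holds. After $J\le41\log n/\log\omega$ applications of (b) we reach $\Lambda=1$. Throughout,
$$r\le h(\log n)^{3J}\le h\,\omega^{123},\qquad\|z_g\|\le2^J\sqrt m\,n\le n^2,$$
so the claim remains applicable. At the end $Q(A^c)\le J\omega^2\delta^2$, which contradicts (a). Steps 3–6 prove the claim.

**Step 3: the subspace $V$.** For $g\notin H$ put $X_g=z_g^Tw_g/\Lambda$ and $Y_g=\psi(X_g)$. Let $X$ and $Y$ be their respective sums. By (7), (8) and Lemma 2 applied at each $x$,
$$\mathbb E\|Y\|^2=\sum_g\mathbb E\|Y_g\|^2\le CT,\qquad\mathbb E\|\psi(X)-Y\|_1+\mathbb E\|\psi(X)-Y\|^2\le C\sqrt\kappa\,T.\tag{9}$$

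Let $B_g=\{x:|z_g(x)|>\Lambda/\ell\}$. Then $Y_g=X_g$ off $B_g$, and
$$\theta\sum_g1_{B_g}\le\ell^2q.\tag{10}$$
Round each coordinate of $w_g$ towards zero to a multiple of $\sqrt\kappa$, and call the result $\bar w_g$. Put
$$\bar Y_g=X_g1_{B_g^c}+\psi(z_g^T\bar w_g/\Lambda)1_{B_g},\qquad\bar Y=\sum_g\bar Y_g.$$
All values of $\bar Y$ lie in one subspace $V$, of dimension at most $G\{m+(3\ell/\sqrt\kappa)^m\}\le\omega^mG$.

Fix $x\in B_g$ and write $z_g(x)/\Lambda=\alpha e$ with $\alpha>0$ and $|e|=1$. The difference $|Y_g-\bar Y_g|$ is at most $\min(2,\alpha\sqrt{m\kappa})$. It vanishes unless $w_g\ne0$ and $|e^Tw_g|\le1/\alpha+\sqrt{m\kappa}$. Its mean is therefore at most $C\theta\sqrt\kappa$. Moreover, the $\bar Y_g$ are independent and symmetric, and $|\bar Y_g|\le\min(1,|z_g||w_g|/\Lambda)$. With (8) and (10), these facts give
$$\mathbb E\|Y-\bar Y\|_1\le C\varepsilon T,\qquad\mathbb E\|\bar Y\|^2\le CT.\tag{11}$$

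**Step 4: the set $\mathcal F$.** With probability at least $0.99$, at most $100r$ groups in $H$ are active in $w$. Take any such $w$, and any $w'$ that differs from it in at most $h$ groups and has $\max_g|w'_g|\le n^2$. Put $\chi=1_Au_{w'/\lambda}/\Lambda-X$. Then
$$\Lambda\chi=1_A\Big\{\frac{x^T(w'-w)}\lambda+\sum_{g\in H}\frac{x_g^Tw_g}\lambda-x^T\beta^*\Big\}+\sum_{g\notin H}\Big(\frac{1_Ax_g}\lambda-z_g\Big)^Tw_g .$$
Apart from the fixed term $x^T\beta^*$, the braces contain a linear function involving at most $101r$ groups, with coefficients of norm at most $3n^3$ in each. The last sum lies in $W$ and has norm at most $n^5$.

The set of all such $\chi$ therefore has a $1/n$-net in $L^2(Q)$ with at most $\exp(Cr\log n)$ points. Let $\mathcal F$ be the image of this net under $\psi$. The pair $(V,\mathcal F)$ depends only on the state, and it satisfies (5).

**Step 5: using monotonicity.** Apply (∗) to this pair, and apply Markov's inequality to (9) and (11). With probability at least $0.9$, the events in (∗) and Step 4 occur, and
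$$\|\psi(X)\|^2+\|\bar Y\|^2\le CT,\qquad\|\psi(X)-\bar Y\|_1+\|\psi(X)-Y\|^2\le C\varepsilon T.$$
Work on this event. Put $f=f_{\beta'}$ and
$$v=\psi(X)+\psi(\chi)=\psi(X)-\psi(-\chi).$$
The function $\psi$ is nondecreasing and 1-Lipschitz, and $X+\chi=1_Au_{\beta'}/\Lambda$. Hence $vu_{\beta'}\ge0$ and $|v|\le2|\psi(u_{\beta'})|$. By (3), $v^2\le Cfv$ pointwise.

Now use (6), the bound $|f|\le1$, and the fact that $\psi(\chi)$ is within $1/n$ of $\mathcal F$. We obtain
$$c\|v\|^2\le\langle f,v\rangle\le\delta\|\bar Y\|+\|\psi(X)-\bar Y\|_1+\delta\|\psi(\chi)\|+\frac2n\le C\delta\sqrt T+C\varepsilon T+\delta\|v\| .$$
Since $\delta^2=\kappa T$, it follows that $\|v\|^2\le C\varepsilon T$.

If $\Lambda=1$, then $|f|\le|\psi(X)|+|\psi(\chi)|\le2|\psi(X)|+|v|$ on $A$. Hence
$$\omega^4\delta^2<\|f\|^2\le Q(A^c)+C\omega\delta^2,$$
which proves (a).

**Step 6: reducing the scale.** By Step 5, $Y$ is within $C\sqrt{\varepsilon T}$ of $-\mathcal F$ with probability at least $0.9$. Apply Lemma 3 in the space of functions vanishing off $A$, with $N\le\log n$. For some $r_1=Cr\log^2n$, it gives a subspace $U$ and sets $E_g$ with $\dim U\le r_1$ and $\sum_g\mathbb P(Y_g\in E_g)\le r_1$. The variables $\tilde Y_g=Y_g1\{Y_g\notin E_g\}$ satisfy
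$$\sum_g\mathbb E\|P_{U^\perp}\tilde Y_g\|^2\le C\varepsilon T.\tag{12}$$

Form $H'$ by adding to $H$ every group with $\mathbb P(Y_g\in E_g)>\theta/2$ or $Q(B_g)>\ell^2T/r_1$. By (8) and (10), $\theta|H'|\le r+3r_1$. Sums below run over $g\notin H'$.

For a unit vector $e\in L^2(Q)$, the Cauchy–Schwarz inequality, (8) and (10) give
$$\sum_g\mathbb E\langle e,\tilde Y_g1_{B_g}\rangle^2\le\theta\sum_gQ(B_g)\int_{B_g}e^2\,dQ\le\frac{\ell^4\kappa T}{r_1}=\frac{\varepsilon^2T}{r_1}.$$
Summing over an orthonormal basis of $U$ yields $\sum_g\mathbb E\|P_U(\tilde Y_g1_{B_g})\|^2\le\varepsilon^2T$. By (9), (12) and Cauchy–Schwarz,
$$\sum_g\mathbb E\|\tilde Y_g1_{B_g}\|^2=\sum_g\mathbb E\langle P_U(\tilde Y_g1_{B_g}),\tilde Y_g\rangle+\sum_g\mathbb E\langle\tilde Y_g1_{B_g},P_{U^\perp}\tilde Y_g\rangle\le C\sqrt\varepsilon\,T.\tag{13}$$

Define $z_g'=z_g-P_U(z_g1_{B_g^c})$ coordinatewise, so that $\|z_g'\|\le2\|z_g\|$. Since $X_g=Y_g$ off $B_g$,
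$$z_g'^Tw_g/\Lambda=X_g1_{B_g}+P_{U^\perp}(Y_g1_{B_g^c}).$$
It follows that $\|\psi(z_g'^Tw_g/\Lambda)\|\le2\|Y_g1_{B_g}\|+\|P_{U^\perp}Y_g\|$. Square this, take expectations on $\{Y_g\notin E_g\}$, and use (7), (12) and (13):
$$\theta\sum_g\int\min(1,|z_g'|^2/\Lambda^2)\,dQ\le C\sqrt\varepsilon\,T\le\kappa^{1/5}T.$$

Let $q'$ be the function $q$ built from $z'$, $H'$ and $\Lambda'$. Since $\Lambda'\ge\kappa^{1/10}\Lambda$, we have $\int q'dQ\le T$. Put $A'=A\cap\{q'\le\kappa\}$, so that $Q(A\setminus A')\le T/\kappa=\omega^2\delta^2$. Finally, replace $z_g'$ by $1_{A'}z_g'$ and set $W'=1_{A'}(W+U)$. As $r+3r_1\le r\log^3n$, this is the state required in (b). ∎

### D. Proof of Theorem 1

We combine tests with a prior mass bound, as in Ghosal et al. [19]. Let $\tau=C_2t$, with $C_2$ chosen at the end. Since $d^2\le2$, we may assume $\tau\le n$. Note that $t\ge L$.

**The denominator.** Let $(s,k)$ attain the minimum in $t_n$, and put $j=s+k$. We use Maurey's sampling argument [20]. Keep the $s$ largest groups of $\beta^*$. If $k=0$ or $\Delta(s)=0$, discard the others. Otherwise replace them by the average of $k$ independent vectors. Each of these picks a remaining group $g$ with probability $|\beta_g^*|/\Delta(s)$, equals $\Delta(s)\beta_g^*/|\beta_g^*|$ there, and is zero elsewhere.

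By a variance calculation, some outcome $\beta^0$ is supported in a set $S$ of $j$ groups and satisfies
$$\sum_g|\beta_g^0|\le R,\qquad\|u_{\beta^0}\|^2\le2m\Delta(s)^2/(k+1).$$
Let $\mu$ be the uniform distribution on the vectors supported in $S$ with $\max_g|\beta_g-\beta^0_g|\le1/(nG)$.

Integrating over $1/4\le(a+G)\theta\le1/2$ shows that $\Pi_\lambda(S_\beta=S)\ge\frac12\{4(a+G)\}^{-(b+j)}$. For $1/n\le\lambda\le t$, the joint slab density is at least $(cn^{-m})^je^{-(R+1)t}$ on the support of $\mu$, and this support has volume at least $e^{-CjL}$. Hence $\Pi_\lambda\ge e^{-Ct}\mu$ for all these $\lambda$.

On the support of $\mu$ we have $|x^T\beta|\le C$ and $n\|f_\beta\|^2\le Ct$. Therefore
$$\mathbb E\,\mathcal R(\beta)^{-1}=\Big(1+\int\frac{f_\beta^2}{p_\beta(1-p_\beta)}dQ\Big)^n\le e^{Ct}.$$
By the inequalities of Jensen and Markov, with probability at least $1-e^{-2t}$,
$$\text{the denominator of (1) is at least }e^{-C_1t}\text{ for all }\lambda\in[1/n,t].\tag{14}$$

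**The numerator.** Let $\mathcal B=\{\beta:|S_\beta|\le K,\ n\|f_\beta\|^2>C_3\rho_n(t)\}$, with $C_3$ large in terms of $C_2$. Call a measure $\Pi$ *controlled* if some test $\Phi$ satisfies
$$\mathbb E\Phi+\int_{\mathcal B}\mathbb E_\beta(1-\Phi)\,d\Pi\le Ce^{-\tau}.$$
In that case Fubini's theorem and Markov's inequality give $\int_{\mathcal B}\mathcal R\,d\Pi\le e^{-\tau/2}$, except with probability $Ce^{-\tau/2}$. Fix $\lambda\ge1/n$.

*Case 1: one of the first two terms attains the minimum in $\rho_n(t)$.* The prior moments of $\theta$ satisfy $\mathbb E\theta^i\le b(b+1)\cdots(b+i-1)/a^i$. So, under the prior,
$$\mathbb E\{1+a/(2G)\}^{|S_\beta|}\le\mathbb Ee^{a\theta/2}\le2^b.$$
Put $j'=\min\{K,\lceil2\tau/\log(1+a/G)\rceil\}$. Then $\Pi_\lambda(j'<|S_\beta|\le K)\le2^be^{-\tau}$. Also $\Pi_\lambda(\max_g|\beta_g|>n^3)\le CGe^{-n^2/2}\le e^{-\tau}$.

The functions $f_\beta$ for the remaining $\beta\in\mathcal B$ have a $1/n$-net with at most $e^{Cj'L}$ points. Apply Lemma 1 to the span of each net point, with $\tau+Cj'L$ in place of $\tau$, and reject if any of these tests rejects. Since $\tau+j'L\le CC_2\rho_n(t)$, the measure $\Pi_\lambda$ is controlled.

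*Case 2: only the third term attains the minimum.* If $G>n^2$, then $\mathcal B$ is empty. So assume $G\le n^2$. Then $t\le G$, since otherwise $KL\le\omega\sqrt{Gt}$.

For $\theta>0$, apply Proposition 1 with $\delta^2=\omega^{m+126}\sqrt{Gt}/n$. Apply Lemma 1 to $V$. Apply it also to the span of each $\varphi\in\mathcal F$, with $\tau+\log|\mathcal F|$ in place of $\tau$. The combined test has level at most $2e^{-\tau}$. Its type II error is at most $e^{-\tau}$ whenever one of the last two conditions in (6) fails. Every $\beta\in\mathcal B$ satisfies the first condition in (6), so $\Pi_{\theta,\lambda}$ is controlled. The point mass $\Pi_{0,\lambda}$ is controlled by Lemma 1 with $V$ the span of $f_0$.

A Binomial$(G,i/G)$ variable equals its mode $i$ with probability at least $1/(G+1)$. Consequently
$$\Pi_\lambda\le(G+1)\sum_{i=0}^G\Pi_\lambda(|S_\beta|=i)\,\Pi_{i/G,\lambda}.$$

In both cases, then, $\int_{\mathcal B}\mathcal R\,d\Pi_\lambda\le(G+1)e^{-\tau/2}$, except with probability $CGe^{-\tau/2}$.

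**Uniformity in $\lambda$.** If $\lambda'\le\lambda\le\{1+1/(mG)\}\lambda'$, comparison of densities gives $\Pi_\lambda\le e\,\Pi_{\lambda'}$. A grid of $CG\log n$ values of $\lambda'$ thus covers $[1/n,t]$. Except with probability $e^{-2t}+CG^2(\log n)e^{-\tau/2}$, we obtain
$$\sup_{1/n\le\lambda\le t}\Pi_\lambda(\mathcal B\mid D^n)\le e(G+1)e^{C_1t-\tau/2}.$$
Since $t\ge L$, both quantities are at most $e^{-t}$ when $C_2$ is large. The theorem follows from (3). ∎

### E. Proof of Theorem 2

The design hides coefficients in rarely observed cells, as in the introductory example of Jiang [3]. The assumptions imply $s=o(K)$ and $k_n=o(G)$.

Only the first covariate of each group will be nonzero. Call the first $s$ groups the *signal set*. Give $\beta^*$ first coordinate $R/s$ in each of them, and set all its other coordinates to zero. Among the other groups, choose $M=\lfloor k_n\rfloor$ disjoint *cells* of $N=\lfloor G/(2M)\rfloor$ groups each.

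To draw $x$, select each cell with probability $1/(2n)$, and select the signal set with the remaining probability, which is at least $1/2$. Put independent random signs in the selected groups and zeros elsewhere.

Let $I$ be the set of active signal groups of $\beta$, and let $\pi$ be the prior of $\theta$. Put $\theta_1=k_n/(20G)$ and $\theta_0=\theta_1/(8e^{12})$. We use (14) with $t=sL$, and show that each of the following three events has vanishing posterior probability.

**(i) $|I|<s/2$.** Let $V$ be the span of the $s$ signal covariates $x_{g1}$. They are orthogonal and have norm at most one. For a signal group $g\notin I$, we have $\langle p_\beta,x_{g1}\rangle=0$ and $\langle p_{\beta^*},x_{g1}\rangle\ge c/s$. Hence $\|P_Vf_\beta\|^2\ge c/s$. Since $s^2L=o(n)$, Lemma 1 applies with $\tau=(C_1+1)sL$. The assertion follows from (14).

**(ii) $|I|\ge s/2$ and $\theta\le\theta_0$.** Given $\theta$, the uncapped integrated likelihood ratio is the product of a signal factor and a cell factor $Z_\theta=\prod_{j\le M}Z_{\theta,j}$. The signal factor, restricted to $|I|\ge s/2$, is
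$$\sum_{|I|\ge s/2}\theta^{|I|}(1-\theta)^{s-|I|}\mathcal M_I,$$
where $\mathcal M_I>0$ does not depend on $\theta$. Put $\mathcal M=\sum_{|I|\ge s/2}\theta_0^{|I|}\mathcal M_I$. The restricted factor is at most $\mathcal M$ for $\theta\le\theta_0$. It is at least $e^{6s}\mathcal M$ for $\theta\in\Theta=[\theta_1/2,\theta_1]$.

Let $\theta\le\theta_1$. Condition on which observations fall in which cell, and let $n_j$ be the cell counts. The $Z_{\theta,j}$ are then independent with mean one, and $Z_{\theta,j}\ge(1-\theta)^N\ge1/2$. The second moment of $Z_{\theta,j}$ is the average of
$$\{1+4\mathbb E(f_\beta f_{\beta'}\mid\text{cell }j)\}^{n_j}$$
over independent $\beta,\beta'\sim\Pi_{\theta,\lambda}$. This expression is at most $2^{n_j}$. It equals one if the supports of $\beta$ and $\beta'$ are disjoint within the cell, because $f_\beta$ and $f_{\beta'}$ are then independent and centred there. Hence $\operatorname{Var}Z_{\theta,j}\le N\theta^22^{n_j}$.

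For $z\ge1/2$ we have $1/z\le1-(z-1)+2(z-1)^2$. For any set $J$ of cells, $\mathbb E2^{\sum_{j\in J}n_j}\le e^{|J|/2}$. Expanding the product below therefore gives
$$\mathbb EZ_\theta^{-1}\le\mathbb E\prod_j(1+2N\theta^22^{n_j})\le(1+4N\theta^2)^M\le e^{2G\theta_1^2}\le e^s.$$
Since $a,b\ge1$ and $a\theta_1\le s/20$, we also have $\pi([0,\theta_0])\le(1-\theta_1)^{-a}\pi(\Theta)\le e^s\pi(\Theta)$. By the inequalities of Markov and Jensen, with probability tending to one,
$$\int_0^{\theta_0}Z_\theta\,d\pi\le e^{2s}\pi(\Theta),\qquad\int_\Theta Z_\theta\,d\pi\ge e^{-2s}\pi(\Theta).$$

It remains to account for the cap. Consider the part of the last integral that comes from models with more than $K/2$ active non-signal groups. Its mean is at most $2^{-K/2}e^{G\theta_1}\pi(\Theta)\le e^{-K/4}\pi(\Theta)$. As $s=o(K)$, this part is at most half of the integral with probability tending to one. All other models obey the cap. The posterior probability of (ii) is therefore at most $2e^{2s+2s-6s}\to0$.

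**(iii) $\theta>\theta_0$ and $nd^2<ck_n$.** Call a cell *hit* if one of its groups has $|\beta_{g1}|\ge1$. Since $N\theta_0$ is bounded away from zero, given $\theta>\theta_0$ the cells are hit independently, each with probability at least some $c'>0$. So at least $c'M/2$ cells are hit, except with prior probability $e^{-c'M/8}$.

In a hit cell, $|x^T\beta|\ge1$ with conditional probability at least $1/2$, whereas $x^T\beta^*=0$. Each hit cell thus contributes at least a positive constant to $nd^2$. For small $c$, event (iii) has prior probability at most $e^{-c'M/8}$, which also bounds the mean of its numerator in (1). Since $sL=o(M)$, (14) completes the proof. ∎

### F. Proof of Theorem 3

We use the standard fact that a product of threshold functions is a threshold function of a tensor product. Let $r=\lceil\log_3(n\log n)\rceil$ and take $n$ blocks of $2^r$ covariates. Then $G=n2^r\le n^{1.64}$ for large $n$. For angles $\phi=(\phi_1,\dots,\phi_r)$ put $e(\phi)=\bigotimes_{l\le r}(\cos\phi_l,\sin\phi_l)$.

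To draw $x$, choose a block uniformly, fill it with $e(\phi)$ for independent uniform angles, and set the other blocks to zero. Let $\Pi=\frac12\delta_0+\frac12\Pi_A$. Under $\Pi_A$, block $j$ of $\beta$ is $A\,e(\phi^{(j)})$, again with independent uniform angles. On block $j$,
$$x^T\beta=A\prod_l\cos(\phi_l-\phi_l^{(j)}).$$

Fix $n$ and let $A\to\infty$. The value of $d^2$ is the same for all $\beta$ in the support of $\Pi_A$, and it tends to $2-\sqrt2>1/2$. Also $2f_\beta\to\operatorname{sign}(x^T\beta)$.

Two functions $\operatorname{sign}\cos(\cdot-\alpha)$ whose phases differ by $\vartheta\in[0,\pi]$ have correlation $1-2\vartheta/\pi$. For independent $\beta,\beta'\sim\Pi_A$ it follows that $4\langle f_\beta,f_{\beta'}\rangle\to n^{-1}\sum_j\varrho_j$. Here the $\varrho_j$ are independent, and each is a product of $r$ independent uniform variables on $[-1,1]$.

The variable $Z=\int\mathcal R\,d\Pi_A$ has mean one. By dominated convergence,
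$$\mathbb EZ^2\to\mathbb E\Big(1+n^{-1}\sum_j\varrho_j\Big)^n\le(\mathbb Ee^{\varrho_1})^n\le(1+3^{-r})^n\le e^{1/\log n}.$$
Choose $A$ so large that $d^2\ge1/2$ on the support of $\Pi_A$ and $\mathbb EZ^2\le e^{2/\log n}$. Then $Z\to1$ in probability, and $\Pi(d^2\ge1/2\mid D^n)=Z/(1+Z)\to1/2$. ∎
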